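\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\sm}{\setminus}
\newcommand{\OPT}{\mathrm{OPT}}

\title{On the Approximability of the Virtual Network Embedding\\ in Topologies with Few Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Virtual Network Embedding (VNE) problem asks to place the vertices of a virtual network on a physical network and to route the demands between them cheaply.
If physical nodes may not be overloaded, no approximation ratio is achievable in polynomial time unless P $=$ NP, even for a weighted line on a line.
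Yet a few regular topologies, such as the oversubscribed $2$-star, can be embedded optimally on trees.

We show that for approximation it is enough that the virtual network has few kinds of vertices, whatever its shape.
Suppose it has $n$ vertices, and we are given generators of a group of its symmetries with $q$ orbits.
We compute in polynomial time an oversubscribed star with $O(q\log n)$ tiers, in a slightly generalized sense, that is equivalent to it on every physical tree, link by link, up to a factor $\rho=O(q^4\log^4 n)$.
This gives a randomized $O(\rho\log p)$-approximation of the cost on any uncapacitated physical network with $p$ nodes, in time $n^{O(q)}$ times a polynomial.
On trees with link capacities, we get within $\rho$ of the optimal cost and of all link capacities at once, in time $n^{O(q\log n)}$ times a polynomial.
No node is ever overloaded.

Under the Exponential Time Hypothesis, no finite ratio is achievable in time $n^{o(q/\log q)}$.
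We also prove that embedding an arbitrary weighted $2$-star on a uniform line is strongly NP-complete, the case left open by Pankratov, Aksenov and Schmid.
\end{abstract}

\section{Introduction}

A distributed application can describe its communication needs by a virtual network (VN), whose vertices are processes and whose edges carry bandwidth demands.
The operator then has to place the processes on the physical network (PN) and reserve a path for every demand.
This is the virtual network embedding (VNE) problem.
Following Pankratov, Aksenov and Schmid~\cite{PAS}, we write wVNE when only the cost of the paths matters, cVNE when only the link capacities matter, and wcVNE when both do.

Pankratov et al.\ asked which topologies make VNE tractable, and found that a simple shape does not suffice.
Already for a weighted line on a weighted line, it is NP-complete to decide whether an embedding of cost zero exists~\cite[Theorem~2]{PAS}.
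This excludes every approximation ratio.
On the positive side, they embed the \emph{oversubscribed} $2$-star, in which all groups are identical, optimally on any tree.
For arbitrary $2$-stars the same task is again NP-complete.

The closest other positive results are of the same kind.
Rost et al.~\cite{RFS} embed a uniform star on any PN, and Benhamiche et al.~\cite{Ben} embed uniform paths, cycles, wheels and cliques on trees.
Each of these algorithms depends on the particular shape of its VN.
However, apart from the path, which is a cycle with one edge missing, all these networks have at most three vertices up to symmetry.

We study all networks with few vertices up to symmetry, that is, with few \emph{orbits}.
Rings, tori, hypercubes and their weighted products have one orbit.
A pipeline of $k$ such stages, of different shapes and sizes and with uniform all-to-all traffic between consecutive stages, has at most $k$ orbits.
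Adding parameter servers that talk uniformly to a stage adds one orbit, and running many copies of a job adds none.
The published approximation algorithms that we know either overload physical nodes or are designed for a particular topology; see Section~\ref{sec:related}.

\begin{table}[ht]
\centering
\caption{Our results. The VN has $n$ vertices, the PN has $p$ nodes, and $\rho=O(q^4\log^4n)$.
The algorithms receive generators of the symmetry group. Times omit a polynomial in the input size.}
\label{tab}
\medskip
\small
\begin{tabular}{|l|l|l|l|l|l|}
\hline
VN & PN & Problem & Result & Time & \\
\hline
$q$ orbits & Tree & wVNE & cost $\times\,3\rho$ & $n^{O(q)}$ & Thm.~\ref{th:cost}\\
$q$ orbits & Generic & wVNE & expected cost $\times\,O(\rho\log p)$ & $n^{O(q)}$ & Thm.~\ref{th:cost}\\
$q$ orbits & Tree & wcVNE & cost $\times\,\rho$, link capacity $\times\,\rho$ & $n^{O(q\log n)}$ & Thm.~\ref{th:both}\\
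$q$ orbits & Generic$^\dagger$ & cVNE & link capacity $\times\,O(\rho\log^3p)$ & $n^{O(q\log n)}$ & Thm.~\ref{th:cap}\\
\hline
$q$ orbits & Line & wVNE & no finite ratio, under ETH & $n^{o(q/\log q)}$ & Thm.~\ref{th:lower}\\
$2$-star & Uni.\ line & wVNE & strongly NP-complete & & Thm.~\ref{th:open}\\
\hline
\end{tabular}

\smallskip
$^\dagger$Randomized; no demand may exceed the smallest link capacity.
\end{table}

\subsection{Contributions}

Our main result is that every VN with few orbits behaves like an oversubscribed star with few tiers (Theorem~\ref{th:main}).
The equivalence holds up to the factor $\rho$, separately on each link of each physical tree.
It also keeps the exact number of vertices of every orbit on every node.
The load of such a star depends only on how many members of each tier lie below a link.
Thus the counting approach that Pankratov et al.\ use for one topology applies to all networks with few orbits.
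Table~\ref{tab} lists the consequences.
In particular, for every fixed $q$, wVNE has a polynomial-time polylogarithmic approximation on arbitrary PNs, with no resource augmentation.

There are two obstacles.
First, exact sizes matter: a well-connected part of the VN may fit into a rack at almost no cost, and be expensive if the rack has one server fewer.
We must find all such parts and show that they come in few sizes.
Second, different orbits may have to travel together at one scale and separately at another.
Our construction handles both by halving the VN recursively.
Whenever a halving is expensive, it either finds a new family of well-connected parts or proves that every embedding has a corresponding expense.

The exponent $O(q)$ is optimal up to a factor $\log q$ under the Exponential Time Hypothesis (ETH), whatever ratio is sought (Theorem~\ref{th:lower}).
Finally, Theorem~\ref{th:open} fills the only open entry in the tables of~\cite{PAS}.

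\subsection{Model and Problem}

A \emph{virtual network} is a set $V$ of $n\geq2$ vertices with an integer demand $w(u,v)=w(v,u)\geq0$ for every pair.
As in~\cite{PAS}, demands may be zero.
For disjoint $A,A'\subseteq V$, let $w(A,A')$ be the total demand between them, and let $f(A)=w(A,V\sm A)$.
We use the standard inequalities
\begin{equation}\label{eq:sub}
f(A\cap A')+f(A\cup A')\leq f(A)+f(A'),\qquad f(A\sm A')+f(A'\sm A)\leq f(A)+f(A'),
\end{equation}
which hold for all $A,A'\subseteq V$. Logarithms are binary.

The VN comes with generators of a group $\Gamma$ of permutations of $V$ that preserve $w$.
The number of orbits of $\Gamma$ on $V$ is $q$.
If no generators are supplied, those of the full automorphism group can be found once, independently of the PN, in quasi-polynomial time~\cite{Babai}.

A \emph{physical network} is a connected graph $G$ with $p\geq2$ nodes.
Each link $e$ has a cost $d_e\geq0$ and a capacity $c_e\geq0$.
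Each node $a$ has a set $\mathcal A_a\subseteq\mathbb Z_{\geq0}^q$ of \emph{allowed vectors}, with membership decidable in polynomial time.
A \emph{placement} $\pi$ maps $V$ to the nodes of $G$.
It is \emph{valid} if, for every node $a$, the vector counting the vertices of each orbit on $a$ is allowed.
The bijective model of~\cite{PAS} is the case where $p=n$ and the allowed vectors are the unit vectors.
Our model also covers spare servers, switches, servers with several resources, and placement restrictions, provided that vertices of one orbit have the same requirements.

An \emph{embedding} is a valid placement together with a path from $\pi(u)$ to $\pi(v)$ for every pair $u,v$.
The \emph{load} $\ell_e$ is the total demand of the paths through $e$, and the \emph{cost} is $\sum_e d_e\ell_e$.

\begin{problem}[Virtual Network Embedding]
In wcVNE, find an embedding of minimum cost such that $\ell_e\leq c_e$ for all links $e$.
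In wVNE the capacities are ignored, and in cVNE the cost is ignored.
\end{problem}

\paragraph{Topologies: tree}
We root every physical tree.
Paths in a tree are unique, so $\ell_e=f(A)$, where $A$ is the set of vertices placed below $e$.

\paragraph{Topologies: tiered star}
A \emph{tiered star} is a rooted tree whose elements are called \emph{tiers}.
Each tier $\sigma$ has a number $N_\sigma\in\{1,\dots,n\}$ of \emph{tokens}.
Each non-root tier has a parent $\sigma^+$ and a total demand $W_\sigma\geq0$.
The leaf tiers are the orbits $O$, with $N_O=|O|$.

A \emph{layout} on a physical tree puts all tokens on nodes.
Tokens of inner tiers act as virtual switches and use no node resources.
Let $x_\sigma=x_\sigma(e)$ be the fraction of the tokens of $\sigma$ that lie below the link $e$.
The load of the layout is
\[
\Phi_e=\sum_{\sigma\text{ non-root}}W_\sigma\,|x_\sigma-x_{\sigma^+}|.
\]
A layout and a placement \emph{agree} if, for every orbit $O$, each node has as many tokens of $O$ as vertices of $O$.

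Suppose that $N_{\sigma^+}$ divides $N_\sigma$ for all $\sigma$.
Then $\Phi_e$ is the smallest load of the regular tree in which every token of $\sigma^+$ is joined to $N_\sigma/N_{\sigma^+}$ tokens of $\sigma$ by edges of demand $W_\sigma/N_\sigma$ (see Lemma~\ref{lem:tree}(ii)).
A path of three tiers gives the oversubscribed $2$-star~\cite{Ballani,PAS}, with switches as its inner vertices.
In general we do not require divisibility.

\paragraph{Roadmap}
Section~\ref{sec:main} reduces a VN to a tiered star.
Section~\ref{sec:w} treats wVNE, including both hardness results, and Section~\ref{sec:c} adds capacities.
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes.

\section{Reduction of a VN to a tiered star}\label{sec:main}

\begin{theorem}\label{th:main}
There is an absolute constant $C_0$ such that the following holds with $\rho=C_0q^4\log^4n$.
Given a VN and generators of a symmetry group with $q$ orbits, we can compute in polynomial time a tiered star with $O(q\log n)$ tiers, and an orbit $\sigma^*$ for every tier $\sigma$, with $O^*=O$ for the leaf tiers.
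On every physical tree:
\begin{enumerate}
\item[(a)] From any layout we can compute in polynomial time a placement that agrees with it and has $\ell_e\leq\Phi_e$ for all links $e$.
\item[(b)] For any placement there is a layout that agrees with it and satisfies, for all links $e$,
\[
\Phi_e+\sum_{\sigma\text{ non-root}}W_\sigma(\Delta_\sigma+\Delta_{\sigma^+})\leq\rho\,\ell_e,
\qquad\text{where }\Delta_\sigma=|x_\sigma-x_{\sigma^*}|.
\]
\end{enumerate}
\end{theorem}

The terms $\Delta_\sigma$ say that each tier is spread over the tree almost like one of the orbits.
They are needed only for the running time in Section~\ref{sec:w}.
We start with three standard facts.

\begin{lemma}\label{lem:tree}
Fix a physical tree.
\begin{enumerate}
\item[(i)] Every probability measure on the nodes has a \emph{median}: a node such that, for every link, the side containing this node has measure at least $1/2$.
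\item[(ii)] Two multisets of $N$ nodes, with $k_e$ and $k'_e$ members below $e$, can be matched in polynomial time so that every link $e$ separates exactly $|k_e-k'_e|$ matched pairs.
\item[(iii)] Given a probability measure with mass $y_e$ below $e$, we can place $N$ tokens at random so that the number below every link $e$ is $\lfloor Ny_e\rfloor$ or $\lceil Ny_e\rceil$, with mean $Ny_e$. The experiment has polynomially many outcomes.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), orient each link towards a side of measure at least $1/2$ and take a sink.
For (ii), go bottom-up and match as many pairs as possible inside each subtree.
For (iii), list the nodes in depth-first order, and give them consecutive half-open subintervals of $[0,N)$ with lengths proportional to their masses.
Put tokens at $\xi,\xi+1,\dots,\xi+N-1$, where $\xi$ is uniform in $[0,1)$.
Every subtree corresponds to an interval.
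\end{proof}

\subsection{Blocks}

A set $B\subseteq V$ is \emph{$\lambda$-cohesive} if every partition $B=Y\cup Z$ satisfies
\[
\min\{w(Y,V\sm B),\,w(Z,V\sm B)\}\leq\lambda\,w(Y,Z).
\]
Put $h=q+\lceil\log n\rceil\geq2$ and $\kappa=(4h+1)/(4h-1)$. Then $\kappa^h\leq e^{4/7}<2$.

\begin{definition}
A \emph{hierarchy} is a $\Gamma$-invariant laminar family of nonempty subsets of $V$, called \emph{blocks}, that contains $V$ and all singletons, and in which every block of height $i$ is $\kappa^i$-cohesive.
Heights refer to the inclusion tree, where singletons have height $0$.
\end{definition}

We start with the hierarchy that consists of $V$ and the singletons.

A \emph{type} is an orbit of $\Gamma$ on the blocks.
Blocks of one type are disjoint, and the types form a tree with $q$ leaves, which we identify with the vertex orbits.
For a type $t$, let $N_t$ be the number of its blocks, let $f_t$ be their common value of $f$, and let $F_t=N_tf_t$.
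If $s$ is the parent type of $t$, then every block of type $s$ has exactly $m_t=N_t/N_s$ children of type $t$.

The product of the numbers $m_t$ along a root-to-leaf path is at most $n$.
A type with $m_t=1$ has a sibling type, because a non-singleton block has at least two children.
A tree with $q$ leaves has fewer than $2q$ elements with a sibling, and fewer than $q$ on one root-to-leaf path.
Therefore
\begin{equation}\label{eq:types}
\sum_{t\text{ non-root}}(1+\log m_t)=O(q\log n),
\end{equation}
and all heights are below $h$. In particular, \emph{every block is $2$-cohesive}.

\subsection{Cores}

In this subsection we work with sets of children of one block $B$.
Inside $w$ and $f$ such a set stands for its union, while $|\cdot|$ counts children.

\begin{definition}
Let $P$ be a set of children of $B$.
A \emph{core of strength $\tau$ in $P$} is a nonempty set $R\subseteq P$ of children of a single type $r$ such that
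\begin{equation}\label{eq:core}
w(Y,P\sm Y)\geq\tau\,\frac{\min\{|R\cap Y|,|R\sm Y|\}}{|R|}\qquad\text{for all }Y\subseteq P.
\end{equation}
If $|R|=1$, we also require $\tau\leq4f_r$.
\end{definition}

The next lemma says that only a strong core can prevent a cheap halving.

\begin{lemma}\label{lem:halve}
Let $P$ be a set of children of $B$ with weights $z(C)\geq0$.
A deterministic polynomial algorithm finds a partition $P=P_1\cup P_2$ and a list of cores in $P$ such that:
\begin{enumerate}
\item[(i)] for every type, the numbers of its members in $P_1$ and $P_2$ differ by at most one;
\item[(ii)] $z(P_i)\leq z(P)/2+(q+1)\max_C z(C)$ for $i=1,2$;
\item[(iii)] $w(P_1,P_2)\leq O(q^2\log^2n)\,\tau$, where $\tau$ is the largest strength in the list, or $0$ if it is empty.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show how to \emph{split} a set $Q\subseteq P$ with $|Q|\geq2$.
Start with $Q'=Q$.
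While $|Q'|>\frac34|Q|$, remove from $Q'$ a nonempty set $Y$ with $|Y|\leq|Q'|/2$ whose ratio $w(Y,Q'\sm Y)/|Y|$ is within a factor $\alpha=O(\log n)$ of the minimum.
The algorithm of Leighton and Rao~\cite{LR} finds such a set.
At the end, both $Q'$ and $Q\sm Q'$ have at most $\frac34|Q|$ members.

Let $\varphi$ be the largest ratio that occurred.
Let $R$ consist of the members of the most frequent type in $Q'$ at that moment, so $|R|\geq|Q|/(2q)$.
Every cut of that set $Q'$ has ratio at least $\varphi/\alpha$.
Hence $R$ is a core of strength $\tau_Q=\varphi|R|/\alpha$ in $P$; if $|R|=1$, the cut around its member gives $\tau_Q\leq f_r$.
We add $R$ to the list.
The split cuts demand at most $\varphi|Q|\leq2q\alpha\tau_Q$.

Now we maintain a partition of $P$ into groups $Q$ with coefficients $y_Q\in[0,1]$.
We keep the equation $\sum_Qy_Q\nu(Q)=\nu(P)/2$ for at most $q+1$ measures $\nu$: the weight $z$, and the counting measure of each type.
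Initially $P$ is the only group and $y_P=1/2$.
In one round, we split every group that has a fractional coefficient and at least two members, and both parts inherit the coefficient.
Then we fix the integral coefficients and move the others to a vertex of the resulting polytope.
At most $q+1$ coefficients remain fractional.

After $O(\log n)$ rounds, all fractional groups are single children.
For each type we round their coefficients to $0$ or $1$ so that their sum is rounded down.
Let $P_1$ be the union of the groups with coefficient $1$.
This gives (i) and (ii).
Every pair separated by $(P_1,P_2)$ was separated by one of the $O(q\log n)$ splits, which gives (iii).
\end{proof}

Let $\Gamma_B$ be the subgroup of $\Gamma$ that maps $B$ to itself.
The \emph{copies} of a core $R$ of strength $\tau>0$ are the uniform probability measures on the sets $\gamma R$, $\gamma\in\Gamma_B$.
A set $Y$ of children of $B$ \emph{holds} a copy $\mu$ if $\mu(Y)>1/2$.
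By~\eqref{eq:core} and symmetry,
\begin{equation}\label{eq:side}
\min\{\mu(Y),1-\mu(Y)\}\leq w(Y,B\sm Y)/\tau\leq f(Y)/\tau.
\end{equation}
Put $\theta=\tau/(128h)$.
The core is \emph{stable} if every set $Y$ of children with $w(Y,B\sm Y)\leq\theta$ holds all its copies or none.
An unstable core reveals a missing block.

\begin{lemma}\label{lem:block}
Given a core of strength $\tau>0$, we can in polynomial time either certify that it is stable or find a hierarchy with more blocks.
\end{lemma}
\begin{proof}
\emph{The test.}
The block $B$ has at most $n$ images, so Schreier's lemma gives generators of $\Gamma_B$ in polynomial time.
Let $\mu$ be uniform on $R$.
For each generator $\gamma$, a minimum cut computation minimizes
\[
w(Y,B\sm Y)+4\theta\,(1-\mu(Y))+4\theta\,(\gamma\mu)(Y)
\]
over all sets $Y$ of children of $B$.

Suppose that a set $Y_0$ violates stability.
Every element of $\Gamma_B$ is a product of generators.
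So there are $\delta\in\Gamma_B$ and a generator $\gamma$ such that $Y_0$ holds $\delta\mu$ but not $\delta\gamma\mu$.
By~\eqref{eq:side}, the set $\delta^{-1}Y_0$ has value at most $\theta+8\theta^2/\tau<2\theta$.
Hence, if all minima are at least $2\theta$, the core is stable.

Otherwise we have a set $Y$ with $w(Y,B\sm Y)<2\theta$ such that $Y$ holds $\mu$ and $B\sm Y$ holds $\gamma\mu$.
As $B$ is $2$-cohesive, one of these two sets has $f<6\theta$.

\emph{Improvement.}
Define the potential
\[
U(Y)=f(Y)+\eta\,|Y|(2n-|Y|),\qquad\eta=\theta/n^2.
\]
We maintain a set $Y$ with $U(Y)\leq7\theta$, a copy $\mu_1$ that it holds, and a copy $\mu_2$ that it does not hold.
The test provides the initial set.
By~\eqref{eq:side}, every copy gives measure at most $1/8$ or at least $7/8$ to $Y$, and to any image $Y'$ of $Y$ under $\Gamma_B$.
So the copies held by $Y\cap Y'$, $Y\cup Y'$ and $Y\sm Y'$ are the intersection, union and difference of the sets of copies held by $Y$ and $Y'$.
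We apply two operations for as long as possible.

\emph{Trimming.}
Minimize $f(Y\sm Z)+32\theta\mu_1(Z)$ over $Z\subseteq Y$, again by a minimum cut.
If the minimum is below $f(Y)$, then $Z\neq\emptyset$ and $\mu_1(Z)<1/4$.
So $Y\sm Z$ still holds $\mu_1$ and not $\mu_2$, and we replace $Y$ by it.

\emph{Uncrossing.}
Enumerate the images of $Y$ under $\Gamma$ until all are found or two of them intersect.
At most $n+1$ images are needed.
If two intersect, we obtain $\gamma$ such that $Y'=\gamma Y$ differs from $Y$ and meets it.
Then $\gamma\in\Gamma_B$. There are two cases.
\begin{itemize}
\item $Y'$ holds $\mu_1$ and not $\mu_2$.
The same is then true of $Y\cap Y'$ and $Y\cup Y'$.
By~\eqref{eq:sub}, their potentials sum to at most $2U(Y)-2\eta|Y\sm Y'|^2$.
We keep the one with the smaller potential.

\item Exactly one of $Y,Y'$ holds some $\nu\in\{\mu_1,\mu_2\}$.
Let $a_k\in\{0,1\}$ indicate whether $Y$ holds $\gamma^k\nu$, so that $a_{k-1}$ indicates whether $Y'$ does.
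If $o$ is the order of $\gamma$, then $a_0\neq a_{-1}=a_{o-1}$.
Binary search on $0,\dots,o-1$ finds $k$ with $a_{k-1}=a_0$ and $a_k=a_{-1}$.
Thus each of $Y\sm Y'$ and $Y'\sm Y$ holds exactly one of $\nu$ and $\gamma^k\nu$.
Both sets are smaller than $Y$, and by~\eqref{eq:sub} one of them has $f\leq f(Y)$.
We keep that set, with these two copies.
\end{itemize}
Every operation lowers $U$ by at least $\eta$, so there are at most $7n^2$ of them.

\emph{The new block.}
At the end, distinct images of $Y$ are disjoint, so adding them keeps the family laminar and invariant.
We have $Y\neq B$, because $Y$ does not hold $\mu_2$.
If $Y$ were a single child, holding $\mu_1$ would force $|R|=1$ and $f(Y)=f_r\geq\tau/4>7\theta$.
So $Y$ is new.
The heights of old blocks do not decrease, and it remains to check the cohesion of $Y$.

Write $\operatorname{out}(Z)=w(Z,V\sm Y)$.
In a partition of $Y$ into two sets of children, one part $Z$ has $\mu_1(Z)\leq1/2$.
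Since trimming does not apply, \eqref{eq:side} gives
\[
\operatorname{out}(Z)-w(Z,Y\sm Z)=f(Y)-f(Y\sm Z)\leq32\theta\mu_1(Z)\leq\frac{f(Z)}{4h}=\frac{\operatorname{out}(Z)+w(Z,Y\sm Z)}{4h}.
\]
That is, $\operatorname{out}(Z)\leq\kappa\,w(Z,Y\sm Z)$.

Now let $(Z,Y\sm Z)$ be any partition of the vertices of $Y$.
Let it cut demand $a$ inside children and demand $b$ between children.
If $Y$ has height $i$, its children are $\kappa^{i-1}$-cohesive.
In each child $C$, take the part that sends less demand out of $C$, and move it to the side of the other part.
Let the moved vertices send demand $k_1$ out of $Y$, and demand $k_2$ to other children in $Y$.
Then $k_1+k_2\leq\kappa^{i-1}a$.
The new partition $(Z',Y\sm Z')$ respects the children and cuts at most $b+k_2$.
After exchanging the names of the sides if necessary, $\operatorname{out}(Z')\leq\kappa(b+k_2)$.
Hence $\operatorname{out}(Z)\leq\kappa(b+k_2)+k_1\leq\kappa^i(a+b)$.
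\end{proof}

\subsection{Construction of the Tiers}

Every tier $\sigma$ will own $N_\sigma$ disjoint vertex sets, called its \emph{pieces}.
Every type is a tier, and its pieces are its blocks.
For each non-leaf type $s$, we now insert \emph{auxiliary} tiers between $s$ and its child types.
We work in one block $B$ of type $s$.
The pieces found there are carried to each other block of type $s$ by one fixed element of $\Gamma$.

\paragraph{Classes}
Consider the complete graph on $s$ and its child types, with the following weights.
For child types $t\neq t'$, let $\omega(t,t')$ be the total demand between sibling blocks of types $t$ and $t'$.
Let $\omega(t,s)$ be the sum, over all blocks of type $t$, of the demand that the block sends out of its parent.
In both cases every block of type $t$ contributes a $1/N_t$ share.
So $\omega(t,\cdot)\leq F_t$, and also $\omega(t,s)\leq F_s$.

Let $\beta(t,t')$ be the maximum, over paths from $t$ to $t'$, of the smallest weight on the path, with $\beta(t,t)=\infty$.
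For $\Lambda\geq0$, the relation $\beta>\Lambda$ is an equivalence, and we call its classes \emph{$\Lambda$-classes}.
Every edge leaving a $\Lambda$-class has weight at most $\Lambda$.

Given a vertex $r$ of this graph and $\Lambda'\in(0,\infty]$, put $u(t)=\min\{\Lambda',\beta(t,r)\}$.
For all $t,t'$ we have $u(t')\geq\min\{u(t),\beta(t,t')\}$, and the same with $t$ and $t'$ exchanged.
Hence $\beta(t,t')>u(t)$ implies $u(t')=u(t)$.
It follows that the $u(t)$-classes of different types $t$ are equal or disjoint.
To \emph{group a set of types around $(r,\Lambda')$} is to partition it into these classes, and to give the class of $t$ the \emph{level} $u(t)$.

\paragraph{States}
A \emph{state} consists of a level $\Lambda$, a $\Lambda$-class $K$ with $s\notin K$, an integer $j\geq0$, and a tier called its \emph{source}.
It also has a partition of $B_K$, the set of children of $B$ with types in $K$, into $2^j$ pieces.
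For every $t\in K$ we maintain that $2^j\leq m_t$, and that each piece has $\lfloor m_t/2^j\rfloor$ or $\lceil m_t/2^j\rceil$ members of type $t$.
We write $N=2^jN_s$. Thus $N\leq N_t$, and
\begin{equation}\label{eq:dens}
\text{a piece has at most }2N_t/N\text{ members of type }t.
\end{equation}

To start, we group all child types around $(s,\infty)$.
None of the resulting classes contains $s$.
Each gives a state with $j=0$ and source $s$.

To process a state, we apply Lemma~\ref{lem:halve} to each piece $P$, with $z(C)=w(C,B_K\sm P)$.
To the cores found we add, for each $t\in K$, a single child of type $t$ as a core of strength $4f_t$ in its piece.
Let $R$ be the strongest of all these cores, let $\tau$ be its strength and $r$ its type, and put $\Lambda'=N\tau$.
We perform the first step that applies.

\begin{enumerate}
\item \textbf{Raise}, if $\Lambda'>2\Lambda$.
Apply Lemma~\ref{lem:block} to $R$.
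If it finds a larger hierarchy, restart the whole construction with that hierarchy.
Otherwise $R$ is stable.
Create an auxiliary tier $\sigma$ with $N_\sigma=N$, which owns the current pieces and whose parent is the source.
Group $K$ around $(r,\Lambda')$.
All new levels exceed $\Lambda$, so the new classes lie inside $K$.
Each of them gives a state with the same $j$, with source $\sigma$, and with the pieces restricted to its types.

\item \textbf{Release}, if $m_t<2^{j+1}$ for some $t\in K$.
Since we did not raise, $F_t\leq2Nf_t\leq\Lambda$, and therefore $K=\{t\}$.
Make the source the parent of the tier $t$, put $W_t=F_t$, and finish this state.

\item \textbf{Halve}, otherwise.
Replace every piece by its two parts from Lemma~\ref{lem:halve}, and increase $j$ by one.
\end{enumerate}

For a non-root tier $\sigma$, let $\Lambda_\sigma$ be the level of the state that created or released it.

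\paragraph{Demands}
For a state, let $\Sigma$ be the sum of the levels at which its $j$ halvings were made.
Levels never decrease, so each of them is at most $\Lambda$.
In a halving, all cores have strength at most $2\Lambda/N$, and $z(C)\leq f(C)\leq\Lambda/(2N)$.
By Lemma~\ref{lem:halve}, there is a fixed number $g=O(q^2\log^2n)$ such that
\[
2N\,w(P_i,B_K\sm P_i)\leq N\,w(P,B_K\sm P)+g\Lambda.
\]
By induction, every piece of every state satisfies $N\,w(P,B_K\sm P)\leq g\Sigma$.
For an auxiliary tier we put
\[
W_\sigma=g\Sigma+3q^2\Lambda,
\]
with $\Sigma$ and $\Lambda$ taken from the state that created it. Note that $\Lambda_\sigma=0$ implies $W_\sigma=0$.

\paragraph{Reference orbits}
For a type $t$ with a block $C$, let $t^*$ be an orbit $O$ that meets $C$ and maximizes $w(O\cap C,V\sm C)$.
For an auxiliary tier whose core has type $r$, let $\sigma^*=r^*$.

\begin{lemma}\label{lem:tiers}
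The construction takes polynomial time and has the following properties.
\begin{enumerate}
\item[(i)] There are $O(q\log n)$ tiers.
\item[(ii)] The sum of $W_\sigma/\Lambda_\sigma$ over the auxiliary tiers with $\Lambda_\sigma>0$ is $O(q^3\log^3n)$.
\item[(iii)] Let $P$ be a piece of an auxiliary tier $\sigma$, created with class $K$ after $j$ halvings.
Then $f(P)\leq W_\sigma/N_\sigma$. If $j\geq1$, then even $f(P)+\sum_{t\in K}f_t\leq W_\sigma/N_\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $s$.
The states with a given class $K$ follow one another.
If a raise leaves $K$ whole, the new level is $\Lambda'$, because $r\in K$.
The next state has the same pieces and cores, so it does not raise.
Thus there is at most one raise for each pair $(K,j)$, and the level more than doubles between consecutive raises with class $K$.

The classes that occur form a laminar family.
So we can charge each class to one of its members, with every type charged at most twice.
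If $K$ is charged to $t$, then $j\leq\log m_t$ in all its states.
By~\eqref{eq:types}, there are $O(q\log n)$ states over all $s$, which proves (i).
A laminar family on $V$ has fewer than $2n$ sets, so there are fewer than $n$ restarts and the time is polynomial.

For (ii), consider the raises with a class $K$ that is charged to $t$.
At most $\log m_t$ halvings precede the last of them.
Since the levels double, each such halving contributes at most $2$ to the sum of $\Sigma/\Lambda$ over these raises.
By~\eqref{eq:types}, the total is $O((g+q^2)\,q\log n)$.

For (iii), the piece $P$ sends at most $g\Sigma/N$ to $B_K\sm P$.
By~\eqref{eq:dens}, it sends at most
\[
\frac2N\sum_{t\in K,\ t'\notin K}\omega(t,t')\leq\frac{2q^2\Lambda}{N}
\]
out of $B_K$, where $t'=s$ is included in the sum.
If $j\geq1$, the last halving was made with $N/2$ in place of $N$, at a level at most $\Lambda$, and with a class containing $K$.
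Hence $f_t\leq\Lambda/N$ for all $t\in K$.
\end{proof}

\subsection{From a Layout to a Placement}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Each piece $P$ of a non-root tier $\sigma$ lies in a unique piece $P^+$ of $\sigma^+$.
This arranges the pieces in a tree whose leaves are the singletons, and each piece is the union of the leaves below it.

We assign pieces to tokens from the top down.
Suppose that the pieces of $\sigma^+$ have been located on nodes.
We apply Lemma~\ref{lem:tree}(ii) to the locations of the pieces $P^+$, one for each piece $P$ of $\sigma$, and to the tokens of $\sigma$.
Each $P$ goes to the node of its matched token.
The locations of the singletons form a placement that agrees with the layout.

Fix a link $e$.
Let $I(P)\in\{0,1\}$ indicate whether $P$ is below $e$, and call $P$ \emph{cut} if $I(P)\neq I(P^+)$.
If $e$ separates two vertices, the path between them in the tree of pieces has a cut piece that contains exactly one of them.
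Hence
\begin{equation}\label{eq:load}
\ell_e\leq\sum_{P\text{ cut}}f(P).
\end{equation}
Let $k_\sigma$ be the number of cut pieces of $\sigma$.
If $\sigma$ is auxiliary, all pieces of $\sigma^+$ contain equally many pieces of $\sigma$.
So $k_\sigma=N_\sigma|x_\sigma-x_{\sigma^+}|$.

Now let $t$ be a type with parent type $s$, and let $s=\sigma_0,\sigma_1,\dots,\sigma_l=t^+$ be the path of tiers between them.
The classes of $\sigma_1,\dots,\sigma_l$ contain $t$.
For a piece $P$ of $\sigma_i$, let $\varepsilon(P)$ be the number of blocks of type $t$ in $P$, minus $N_t/N_{\sigma_i}$.
Then $|\varepsilon(P)|<1$, and $\varepsilon(P)=0$ if no halving preceded $\sigma_i$.
For $i<l$, the value $\varepsilon(P)$ is the sum of $\varepsilon$ over the pieces of $\sigma_{i+1}$ inside $P$.
So the number of blocks $C$ of type $t$ with $I(C^+)=1$ differs from $N_tx_{t^+}$ by
\[
\sum_{P\text{ of }\sigma_l}I(P)\,\varepsilon(P)=\sum_{i=1}^{l}\ \sum_{P\text{ of }\sigma_i}\bigl(I(P)-I(P^+)\bigr)\,\varepsilon(P).
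\]
Therefore $k_t\leq N_t|x_t-x_{t^+}|+\sum_i k_{\sigma_i}$, where the sum is over those $\sigma_i$ that follow a halving.

We substitute this into~\eqref{eq:load}.
The type $t$ contributes $W_t|x_t-x_{t^+}|$, and an additional $f_t$ for each cut piece of these tiers $\sigma_i$.
By Lemma~\ref{lem:tiers}(iii), a cut piece of an auxiliary tier $\sigma$ is charged at most $W_\sigma/N_\sigma$ in total.
Thus $\ell_e\leq\Phi_e$.
\end{proof}

\subsection{From a Placement to a Layout}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Let $\pi$ be a placement. We first define the layout.

For a block $C$, weigh each $v\in C$ by $w(v,V\sm C)$, or uniformly if $f(C)=0$.
Put the token of $C$ on a median of the resulting measure on the nodes $\pi(v)$.
The token of $\{v\}$ is on $\pi(v)$, so the layout agrees with $\pi$.

For an auxiliary tier $\sigma$ with core $R$, choose $\gamma\in\Gamma$ uniformly at random and take a median of the tokens of the members of $\gamma R$.
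Let $y$ be the distribution of this node.
Place the tokens of $\sigma$ by any outcome of Lemma~\ref{lem:tree}(iii) for $y$.

Now fix a link $e$. Let $A$ be the set of vertices below it, and let $\ell=f(A)$.

\emph{Step 1: blocks are almost on one side.}
The \emph{strays} of a block $C$ are the vertices of $C$ that $e$ separates from the token of $C$.
Call this set $Z_C$.
By the choice of the median and by cohesion, $w(Z_C,V\sm C)\leq2w(Z_C,C\sm Z_C)$.
For any family of disjoint blocks we get
\begin{equation}\label{eq:stray}
\sum_Cw(Z_C,V\sm C)\leq2\sum_Cw(Z_C,C\sm Z_C)\leq2\ell.
\end{equation}
All blocks of a type $t$ contain equally many vertices of the orbit $O=t^*$.
So at least $|O|\Delta_t$ vertices of $O$ are strays of these blocks.
Each vertex of $O$ sends at least $F_t/(q|O|)$ out of its block of type $t$. Hence
\begin{equation}\label{eq:ref}
F_t\Delta_t\leq2q\ell.
\end{equation}

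\emph{Step 2: strongly connected types are spread alike.}
Fix a non-leaf type $s$.
Obtain $\hat A$ from $A$ by moving each child of each block of type $s$ entirely to the side of its token.
This removes $\sum_Cw(Z_C,C\sm Z_C)$ from the cut and adds at most twice as much.
So $f(\hat A)\leq2\ell$.

Take child types $t\neq t'$ and the demand counted in $\omega(t,t')$.
A fraction $x_t$ of it has its $t$-end in $\hat A$, and a fraction $x_{t'}$ has its $t'$-end in $\hat A$.
Thus $\omega(t,t')|x_t-x_{t'}|$, summed over these pairs, is at most $f(\hat A)\leq 2\ell$.

Next, at least $N_t|x_t-x_s|$ blocks of type $t$ have their token separated from the token of their parent block.
Every vertex of such a block is a stray of the block or of the parent.
Applying~\eqref{eq:stray} to the children and to the parents gives $\sum_t\omega(t,s)|x_t-x_s|\leq4\ell$.
Summing along a path that attains $\beta$, we obtain, for all $t\neq t'$ among $s$ and its child types,
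\begin{equation}\label{eq:bott}
\beta(t,t')\,|x_t-x_{t'}|\leq6\ell.
\end{equation}

\emph{Step 3: an auxiliary tier follows the type of its core.}
Let $\sigma$ be an auxiliary tier created for $s$.
Let its core $R$ have type $r$ and strength $\tau$ in the piece $P$.
Write $N=N_\sigma$ and $\Lambda'=N\tau$.
Let $a_\gamma$ be the fraction of $\gamma R$ in $\hat A$, so that $\mathbb E\,a_\gamma=x_r$.
By~\eqref{eq:dens}, a fixed pair of vertices lies in $\gamma P$ with probability at most $2/N$.
With $y_e$ denoting the mass of $y$ below $e$, the definition of a median and~\eqref{eq:core} give
\[
|y_e-x_r|\leq\mathbb E\min\{a_\gamma,1-a_\gamma\}\leq\frac{\mathbb E\,w(\gamma P\cap\hat A,\ \gamma P\sm\hat A)}{\tau}\leq\frac{2f(\hat A)}{N\tau}\leq\frac{4\ell}{\Lambda'}.
\]

It remains to bound the rounding error $|x_\sigma-y_e|$.
Suppose first that $2\ell\leq\theta=\tau/(128h)$.
The core is stable, so within each block of type $s$ the set $\hat A$ holds all images of $R$ or none.
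By~\eqref{eq:side}, no $a_\gamma$ equals $1/2$.
The side of the median therefore depends only on the block that contains $\gamma R$.
Thus $y_e$ is a multiple of $1/N_s$, hence of $1/N$, and $x_\sigma=y_e$.
If instead $2\ell>\theta$, then $|x_\sigma-y_e|<1/N=\tau/\Lambda'<256h\ell/\Lambda'$.
In both cases
\begin{equation}\label{eq:aux}
\Lambda'\,|x_\sigma-x_r|\leq258h\ell.
\end{equation}

We also have $\Lambda'\leq4F_r$.
If $|R|=1$, this follows from $\tau\leq4f_r$ and $N\leq N_r$.
Otherwise, \eqref{eq:core} for a single member of $R$ and~\eqref{eq:dens} give $\tau\leq|R|f_r\leq2F_r/N$.
Together with~\eqref{eq:ref} and~\eqref{eq:aux}, this yields
\begin{equation}\label{eq:auxref}
\Lambda'\Delta_\sigma=O(h\ell).
\end{equation}

\emph{Step 4: summation.}
Every state with level $\Lambda$, class $K$ and source $\sigma_0$ satisfies
\begin{equation}\label{eq:state}
\Lambda\,\Delta_{\sigma_0}=O(h\ell)\qquad\text{and}\qquad\Lambda\,|x_{\sigma_0}-x_t|=O(h\ell)\quad\text{for all }t\in K.
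\end{equation}
Indeed, if $\sigma_0=s$, then $\Lambda=\beta(t,s)\leq F_s$, and we use~\eqref{eq:ref} and~\eqref{eq:bott}.
If $\sigma_0$ is auxiliary with parameters $r$ and $\Lambda'$, then $\Lambda=\min\{\Lambda',\beta(t,r)\}$, and we use \eqref{eq:bott}--\eqref{eq:auxref}.

We have to bound the sum of $W_\sigma(|x_\sigma-x_{\sigma^+}|+\Delta_\sigma+\Delta_{\sigma^+})$ over the non-root tiers.
A type $t$ has $W_t=F_t\leq\Lambda_t$, so by~\eqref{eq:ref} and~\eqref{eq:state} its term is $O(h\ell)$.
An auxiliary tier has $\Lambda_\sigma<\Lambda'$ and $r\in K$.
By~\eqref{eq:aux}--\eqref{eq:state}, its term is $O(h\ell)\,W_\sigma/\Lambda_\sigma$, or zero if $\Lambda_\sigma=0$.
By Lemma~\ref{lem:tiers}, the sum is $O(hq^3\log^3n)\,\ell=O(q^4\log^4n)\,\ell$.
\end{proof}

\section{VNE with weights and without capacities}\label{sec:w}

\subsection{wVNE of VN with Few Orbits}

Counting the tokens of all tiers would take quasi-polynomial time.
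For the cost, it suffices to count the orbits and to round the other tiers afterwards.

\begin{theorem}\label{th:cost}
Consider wVNE for a VN given with generators of a symmetry group with $q$ orbits.
In time $n^{O(q)}$ times a polynomial in the input size, we can decide whether a valid placement exists.
If it does, then within the same time:
\begin{enumerate}
\item[(i)] on a tree PN, a deterministic algorithm finds an embedding of cost at most $3\rho\cdot\OPT$;
\item[(ii)] on any PN, a randomized algorithm finds an embedding of expected cost $O(\rho\log p)\cdot\OPT$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take the tiered star of Theorem~\ref{th:main}.
Let $\|z\|_\sigma$ be the distance from $z$ to the nearest multiple of $1/N_\sigma$.
Define
\[
\Psi_e=\sum_{\sigma\text{ non-root}}W_\sigma\Bigl(|x_{\sigma^*}-x_{(\sigma^+)^*}|+2\|x_{\sigma^*}\|_\sigma+2\|x_{(\sigma^+)^*}\|_{\sigma^+}\Bigr).
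\]
This depends only on the $q$ numbers of leaf tokens below $e$.
We choose an allowed vector on every node, with the correct totals, so as to minimize $\sum_ed_e\Psi_e$.
This is done by dynamic programming.
For each subtree and each of the at most $(n+1)^q$ count vectors we store the best value, and we add the children of a node one at a time.
If there is no such choice, there is no valid placement.

Consider an optimal placement and its layout from Theorem~\ref{th:main}(b).
There $\|x_{\sigma^*}\|_\sigma\leq\Delta_\sigma$, and $|x_{\sigma^*}-x_{(\sigma^+)^*}|\leq|x_\sigma-x_{\sigma^+}|+\Delta_\sigma+\Delta_{\sigma^+}$.
So $\Psi_e\leq3\rho\ell_e$, and the value we found is at most $3\rho\cdot\OPT$.

We now place the tokens of each inner tier $\sigma$ by applying Lemma~\ref{lem:tree}(iii) to the distribution of the tokens of $\sigma^*$.
If $N_\sigma x_{\sigma^*}$ has fractional part $a$, then $\mathbb E\Delta_\sigma=2a(1-a)/N_\sigma\leq2\|x_{\sigma^*}\|_\sigma$.
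For each tier we take the outcome that minimizes $\sum_ed_e\Delta_\sigma(e)$.
By the triangle inequality, the resulting layout has $\sum_ed_e\Phi_e\leq\sum_ed_e\Psi_e$.
Theorem~\ref{th:main}(a) turns it into a placement of no greater cost.
This placement is valid because it agrees with the layout.

(ii) By Fakcharoenphol, Rao and Talwar~\cite{FRT}, we can sample in polynomial time a tree whose leaves are the nodes of $G$, in which no distance shrinks and every distance grows by $O(\log p)$ in expectation.
Nodes at distance zero are merged beforehand and then reattached by links of cost zero.
We allow only the zero vector on the inner nodes and apply (i).
The expected optimum on the tree is $O(\log p)\cdot\OPT$.
Routing the resulting placement along shortest paths of $G$ costs no more than on the tree.
\end{proof}

\subsection{wVNE of VN with Many Orbits}

We now show that the exponent must grow almost linearly with $q$.

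\begin{problem}[Unary bin packing]
Given positive integers $a_1,\dots,a_m$, $b$ and $k$ in unary, can the items $a_i$ be distributed into $k$ bins of size $b$?
\end{problem}

Under ETH, this problem cannot be solved in time $H(k)\,|I|^{o(k/\log k)}$ for any computable function $H$, where $|I|$ is the input length~\cite{JKMS}.
We use the linear PN of~\cite{PAS}, but its sections represent items rather than bins.
This exchange follows the reduction of Kouteck\'y and Zink~\cite{KZ} for scheduling with few job types.

\begin{theorem}\label{th:lower}
Under ETH, no deterministic algorithm approximates wVNE within any finite ratio in time $H(q)\,n^{o(q/\log q)}$ for a computable function $H$.
This holds in the bijective model, with generators given, for a linear PN and all demands and costs in $\{0,1\}$.
\end{theorem}
\begin{proof}
We may assume that all $a_i\leq b$, and, after adding items of size one, that $\sum a_i=kb$.
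Let $m$ be the number of items at this point, and add $(k-1)m$ items of size zero.
If a packing exists, then there is one with exactly $m$ items in each bin.

Put $L=2b(b+1)k^2$ and write $\langle z_0,\dots,z_4\rangle=\sum_iz_iL^i$.
The VN is a disjoint union of cliques with unit demands.
For each bin $j\in\{1,\dots,k\}$ it has
\begin{itemize}
\item $m$ \emph{head} cliques of size $\langle1,0,b(k-j),b(k^2-j^2),1\rangle$;
\item $b$ \emph{full} cliques of size $\langle0,1,j,j^2,1\rangle$;
\item $(m-1)b$ \emph{empty} cliques of size $\langle0,0,j,j^2,1\rangle$.
\end{itemize}
Permuting vertices within cliques and exchanging cliques of equal size gives a group with $q\leq3k$ orbits.
The PN is a line with a section of $\langle1,a,bk,bk^2,b+1\rangle$ nodes for each item of size $a$.
Links inside a section cost $0$, and links between sections cost $1$.
Summing each coordinate shows that the two networks have the same size, which is polynomial in the input.
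We claim that a packing exists if and only if $\OPT=0$.

$\Rightarrow$: If an item of size $a$ is in bin $j$, we fill its section with one head, $a$ full and $b-a$ empty cliques of bin $j$.

$\Leftarrow$: At cost zero, every section is exactly filled by whole cliques.
A clique has at least $L^4$ vertices, and a section has fewer than $(b+2)L^4$ nodes.
So a section contains at most $b+1$ cliques, and their sizes add up without carries.
It therefore contains one head, say of bin $j$, and $b$ other cliques, of which $a$ are full.
Their bin numbers $j_i$ satisfy $\sum j_i=bj$ and $\sum j_i^2=bj^2$, so $\sum(j_i-j)^2=0$.
We put the item into bin $j$.
Each bin has $b$ full cliques, and so receives total size $b$.

An algorithm with a finite ratio decides whether $\OPT=0$, and the theorem follows.
\end{proof}

\subsection{wVNE of $2$-star VN on Uniform Line}

A $2$-star is a tree of depth two with arbitrary demands, so it may have no symmetry at all.
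Pankratov et al.~\cite{PAS} left open the complexity of embedding it on a line with unit costs.
We use the following NP-complete problem~\cite{GJS}.

\begin{problem}[Simple Max-Cut]
Given a graph on the vertices $1,\dots,k$ and a number $c$, is there a choice of signs $s_i\in\{-1,1\}$ such that at most $c$ edges join equal signs?
\end{problem}

\begin{theorem}\label{th:open}
In the bijective model, the decision version of wVNE of a $2$-star VN on a uniform linear PN is strongly NP-complete.
\end{theorem}
\begin{proof}
Membership in NP is clear.
Number the edges of the graph $1,\dots,m$, and put $n=1+2k+4m$, $L=n^3$ and $M=2n^5$.
For each vertex $i$, the root of the VN has two children $v_i$ and $\bar v_i$, attached with demand $(k+1-i)M$.
For edge number $a$ and each of its two endpoints $i$, we give $v_i$ a leaf of \emph{rank} $2a$ and $\bar v_i$ a leaf of rank $2a-1$.
A leaf of rank $r$ is attached with demand $L+r$.

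The cost has the form $MX+LY+Z$ with nonnegative integers $X,Y,Z$.
Here $MX$ is the cost of the edges at the root, $Y$ is the total length of the leaf edges, and $Z$ is their length weighted by rank.
We always have $Z<L$ and $LY+Z<M$.
So an optimal embedding minimizes $(X,Y,Z)$ lexicographically.

Give the node of the root the coordinate $0$.
By the rearrangement inequality, $X$ is minimal exactly when, for each $i$, the vertex $v_i$ is at $s_i\cdot i$ and $\bar v_i$ is at $-s_i\cdot i$ for some sign $s_i$.
A leaf of $v_i$ or $\bar v_i$ at coordinate $\pm(k+y)$ then has length $k+y-i$ if it is on the side of its parent, and $k+y+i$ otherwise.
The sum of the values $y$ is minimal when both sides have equally many leaves.
Since $v_i$ and $\bar v_i$ have equally many leaves, $Y$ is minimal exactly when every leaf is on the side of its parent.
This minimum does not depend on the signs.

It remains to minimize $Z$, which is a constant plus the sum of $r\cdot y$ over the leaves.
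Let $n_r^+$ and $n_r^-$ be the numbers of leaves of rank at least $r$ on the two sides.
On each side it is optimal to sort the leaves by decreasing rank, and then the sum equals
\[
\sum_{r=1}^{2m}\left[\binom{n_r^++1}{2}+\binom{n_r^-+1}{2}\right]=\text{const}+\frac14\sum_{r=1}^{2m}(n_r^+-n_r^-)^2,
\]
because $n_r^++n_r^-$ is fixed.
For odd $r$ the difference $n_r^+-n_r^-$ is zero.
For $r=2a$ it is $s_i+s_j$, where $i$ and $j$ are the endpoints of edge $a$.
So the optimal cost is an explicit constant plus the minimum number of edges that join equal signs.
All demands are polynomial in $n$.
\end{proof}

\section{VNE with capacities}\label{sec:c}

\subsection{wcVNE of VN with Few Orbits on Tree PN}

Theorem~\ref{th:main} holds on each link separately, so one embedding can be good for both cost and capacities.

\begin{theorem}\label{th:both}
Consider wcVNE on a tree PN for a VN given with generators of a symmetry group with $q$ orbits.
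In time $n^{O(q\log n)}$ times a polynomial in the input size, we can either certify that the instance is infeasible or find an embedding with $\ell_e\leq\rho\,c_e$ for all links $e$.
If the instance is feasible, this embedding costs at most $\rho\cdot\OPT$.
\end{theorem}
\begin{proof}
The value $\Phi_e$ depends only on the number of tokens of each tier below $e$.
There are $n^{O(q\log n)}$ such count vectors.
We run the dynamic program from Theorem~\ref{th:cost} with these vectors as states.
It minimizes $\sum_ed_e\Phi_e$ over the layouts that have $\Phi_e\leq\rho c_e$ on all links and an allowed vector of leaf tokens on all nodes.
If the instance is feasible, Theorem~\ref{th:main}(b) gives such a layout of value at most $\rho\cdot\OPT$.
Theorem~\ref{th:main}(a) turns the layout we find into the required embedding.
\end{proof}

\subsection{cVNE of VN with Few Orbits on Generic PN}

\begin{theorem}\label{th:cap}
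Consider a feasible instance of cVNE for a VN given with generators of a symmetry group with $q$ orbits.
Suppose that no demand exceeds the smallest link capacity.
In time $n^{O(q\log n)}$ times a polynomial in the input size, a randomized algorithm finds, with probability at least $1-1/p$, an embedding with $\ell_e=O(\rho\log^3p)\,c_e$ for all links $e$.
\end{theorem}
\begin{proof}
Harrelson, Hildrum and Rao~\cite{HHR}, building on R\"acke~\cite{Racke}, construct in polynomial time a capacitated tree whose leaves are the nodes of $G$, with two properties.
Demands that can be routed in $G$ can be routed in the tree.
Demands that can be routed in the tree can be routed fractionally in $G$ with congestion $O(\log^3p)$.

We allow only the zero vector on the inner nodes of this tree, and apply Theorem~\ref{th:both}.
This gives a valid placement, and linear programming routes it fractionally in $G$ with congestion $O(\rho\log^3p)$.
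For each pair of vertices we choose one path independently, with probability proportional to its flow~\cite{RT}.
No single choice adds more than $c_e$ to a link $e$.
A Chernoff bound and a union bound over the links give the claim.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Exact algorithms and hardness}
Rost and Schmid~\cite{RS20} prove that general VNE is NP-complete and inapproximable under many combinations of constraints.
Figiel et al.~\cite{Figiel} solve it on physical trees in time exponential in the size of the VN.
The uniform star and its oversubscribed version come from Ballani et al.~\cite{Ballani}, and the polynomial cases mentioned in the introduction are from~\cite{RFS,PAS,Ben}.
Our dynamic programs count tokens below a link in the same way as those of~\cite{PAS,Ben}; what we add is Theorem~\ref{th:main}, which makes such counting applicable.
On a uniform line, wVNE is the Minimum Linear Arrangement problem, which is polynomial for unweighted trees~\cite{Shiloach}.
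Theorem~\ref{th:open} shows that weights make it hard at depth two.
The maximization version was recently shown to be NP-complete on unweighted trees~\cite{MaxLA}.

\paragraph{Approximation}
In the bijective model, wVNE is the metric minimum quadratic assignment problem, whose inapproximability goes back to Queyranne~\cite{Queyranne}.
Hassin, Levin and Sviridenko~\cite{HLS} approximate it for several special families of unweighted graphs.
Bansal et al.~\cite{Bansal} approximate the congestion for bounded-depth trees and uniform cliques, where congestion includes the overload of nodes.
Rost and Schmid~\cite{RS19} treat cactus VNs with resource augmentation.
Our algorithms restrict the number of orbits instead of the shape, and they meet the node constraints exactly.

\paragraph{Techniques}
Replacing a graph by a tree of well-connected clusters is due to R\"acke~\cite{Racke}, and cohesion is a form of the condition used for such clusters.
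These trees need not respect symmetries or have clusters of equal sizes, so embedding them still involves bin packing.
Uncrossing a small cut with its symmetric images is the method of atoms of Mader~\cite{Mader} and Watkins~\cite{Watkins}; see DeVos and Mohar~\cite{DM} for later developments in vertex-transitive graphs.
Lemma~\ref{lem:block} is an algorithmic version for several orbits, in which cores orient small cuts as the tangles of Robertson and Seymour do~\cite{Tangles}.
Averaging a cut over a group, as in Step~3, is familiar from Babai and Szegedy~\cite{BS}.
Lemma~\ref{lem:halve} combines sparse cuts~\cite{LR} with the rounding argument of Beck and Fiala~\cite{BF}.
Halving the boundary together with the vertices follows Bhatt and Leighton~\cite{BL}, and Lemma~\ref{lem:tree}(iii) is classical systematic sampling.

\section{Conclusion}\label{sec:concl}

We showed that on physical trees, every VN with a bounded number of orbits is equivalent to a tiered star up to a polylogarithmic factor.
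Given its symmetries, its cost can therefore be approximated in polynomial time on any PN without overloading a node.
Under ETH, the dependence of the exponent on the number of orbits is nearly optimal.

Three questions remain.
The factor $\rho$ is large, and we do not know whether it can be made independent of $q$.
Our algorithms for capacities take quasi-polynomial time, and it is open whether polynomial time suffices for every fixed $q$.
Finally, it would be useful to handle a VN that is only close to a symmetric one, without being given that symmetric network.

\end{document}
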